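# Minimax Rates for Learning from Unpaired Data through a Mediator

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mediated uncoupled learning and zero-shot prediction, an input $X$ is never observed together with its label $Y$. The learner has $n$ pairs $(X,Z)$ and $m$ separate pairs $(Z,Y)$, and must estimate $\mathbb E[g_0(Z)\mid X]$, where $g_0(Z)=\mathbb E[Y\mid Z]$. Existing guarantees pay for estimating either the teacher $g_0$ or a density ratio, and the optimal rate has been unknown. We show that neither needs to be estimated. For arbitrary bounded function classes, our *mediator-balancing learner* (MB-Learner) attains the paired-data regression rate at sample size $\min(n,m)$, plus the *squared* Rademacher complexity of the teacher class at sample size $n$. If the target and teacher classes have entropy exponents $q$ and $p$, the worst-case minimax squared error is of exact order
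$$n^{-2/(2+q)}+m^{-2/(2+\min(p,q))}+\min\{m^{-2/(2+p)},\,n^{-2/p}\}.$$
A bounded shift in the law of $Z$ between the samples adds $m^{-2/p}$. For $m\le n$ and no shift, we also determine the minimax risk, up to logarithms, for every nondegenerate pair of convex symmetric classes.

**Keywords:** Mediated uncoupled learning, Zero-shot prediction, Balancing weights, Quasi-oracle guarantees, Minimax rates

## 1 Introduction

Many prediction problems come without examples that pair an input with its label. Learning is still possible when a third variable, the *mediator*, accompanies the input in one dataset and the label in another. Yamane et al. (2021) call this *mediated uncoupled learning*. Mehta and Harchaoui (2025) use the same structure to model zero-shot prediction.

For example, let $X$ be an image, $Z$ its caption, and $Y$ a sentiment score. Captioned images and scored texts are available, but scored images are not. The usual remedy is to train a *teacher* on the scored texts, use it to label the captions, and fit a *student* to the images and these pseudo-labels.

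The guarantee for this procedure includes the teacher's whole regression error, which is large when the mediator is complex. Yet the student needs only a conditional average of the teacher. We ask how much of the teacher's complexity a learner must pay for, and answer as follows.

1. **MB-Learner.** We construct a learner whose squared error depends on the teacher class only through its squared Rademacher complexity (Thm. 1). This is the order associated with *noiseless* regression (Srebro et al., 2010), although our labels are noisy. When the two samples share the law of $Z$, the complexity is evaluated at $n$, however few labels there are.
2. **Minimax Rates.** We obtain the exact worst-case rate under polynomial entropy for all $n$ and $m$ (Thm. 2). For $m\le n$, we characterize the risk of each pair of convex symmetric classes up to logarithms (Thm. 3).
3. **Limits of Pseudo-Labeling.** For some classes, the pseudo-labels of any separately trained teacher of moderate norm have a bias that is polynomially larger than the minimax error (Prop. 2).

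§2 sets up the problem, §3 presents the learner, and §4 gives the minimax results. The proofs are in Appendix B.

### 1.1 Related works

Yamane et al. (2021) propose two-step and joint regression methods, with error bounds that add the complexities of the two classes. Mehta and Harchaoui (2025) analyze two kernel methods. One pays the regression error of the teacher. The other models the density ratio of $(X,Z)$ and pays for estimating it. Neither paper establishes the optimal dependence on $(n,m)$. The same data structure underlies the surrogate index of Athey et al. (2019).

Orthogonal learning (Foster and Syrgkanis, 2023; Kennedy, 2023) replaces a nuisance error by a product of two errors. Here the second nuisance would involve the law of $X$ given $Z$, for which we assume no model. Balancing weights avoid such a model when the target is a scalar (Hirshberg et al., 2019; Kallus, 2020; Hirshberg and Wager, 2021; see also Gu et al., 2026). From this work we take the device of comparing optimized weights with unknown oracle weights. For function-valued targets, the closest results use undersmoothed kernel ridge regression to produce pseudo-labels with small bias (Wang, 2023; Kim, 2026). Prop. 2 shows that this approach does not extend to general classes.

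Our final selection step is a pairwise comparison in the tradition of Birgé (1983) and Audibert and Catoni (2011), run on an empirical cover as in Rakhlin et al. (2017). The main lower bound uses the Chebyshev moment-matching method of Wu and Yang (2019). Zeng et al. (2024) applied moment matching to treatment effects with discrete covariates.

| Approach | Function-valued target | General classes | Avoids both teacher regression error and a ratio model |
|---|:-:|:-:|:-:|
| Yamane et al. (2021) | ✓ | ✓ | ✗ |
| Mehta and Harchaoui (2025) | ✓ | ✗ | ✗ |
| Orthogonal learning | ✓ | ✓ | ✗ |
| Balancing weights | ✗ | ✓ | ✓ |
| Undersmoothed kernel regression | ✓ | ✗ | ✓ |
| **This paper** | ✓ | ✓ | ✓ |

## 2 Problem Setup

The *pair sample* $(X_i,Z_i)_{i\le n}$ is drawn from $P$, and the *label sample* $(Z'_j,Y_j)_{j\le m}$ is drawn from $Q$. Define
$$g_0(z)\triangleq\mathbb E_Q[Y\mid Z'=z],\qquad f_0(x)\triangleq\mathbb E_P[g_0(Z)\mid X=x].$$
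The loss is $\|\hat f-f_0\|^2$, where $\|\cdot\|$ is the $L_2(P_X)$ norm. If both samples are marginals of one joint law with $\mathbb E[Y\mid X,Z]=\mathbb E[Y\mid Z]$, then $f_0=\mathbb E[Y\mid X]$ and the loss is the excess prediction risk.

**Assumptions.** The learner knows a student class $\mathcal F$, a teacher class $\mathcal G$, and a number $\kappa\ge1$.

- **(A1)** The two samples are i.i.d. and independent of each other, and $n,m\ge3$.
- **(A2)** $Y$ and all members of $\mathcal F$ and $\mathcal G$ take values in $[-1,1]$, and $g_0\in\mathcal G$.
- **(A3)** $dP_Z/dQ_Z\le\kappa$. In particular, $\kappa=1$ means $P_Z=Q_Z$, as in Yamane et al. (2021).

We adopt the usual measurability conventions for suprema and minimizers. The minimax risk is
$$\mathfrak M^\kappa_{n,m}\triangleq\inf_{\hat f}\sup_{P,Q}\mathbb E\|\hat f-f_0\|^2,$$
where the supremum is over laws satisfying (A1)–(A3) for which $f_0$ agrees $P_X$-almost surely with a member of $\mathcal F$.

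**Complexity measures.** Let $\mathrm{Ent}(\mathcal H,\varepsilon)$ be the supremum, over finitely supported laws, of the logarithm of the $L_2$ covering number of $\mathcal H$ at radius $\varepsilon$, with centers in $\mathcal H$. With independent uniform signs $\epsilon_i$, put
$$\delta_j(\mathcal H)\triangleq\inf\{\varepsilon>0:1+\mathrm{Ent}(\mathcal H,\varepsilon)\le j\varepsilon^2\},\qquad
\mathfrak R_j(\mathcal H)\triangleq\sup_{z_1,\dots,z_j}\mathbb E\sup_{h\in\mathcal H}\Big|\frac1j\sum_{i\le j}\epsilon_ih(z_i)\Big|.$$
The quantity $\delta_j^2(\mathcal H)\ge 1/j$ is the standard entropy bound for regression over $\mathcal H$ from $j$ paired examples. The sequence $j\mathfrak R_j$ is nondecreasing and subadditive, so
$$\mathfrak R_i\le(1+j/i)\,\mathfrak R_j\quad\text{for all }i,j.\tag{1}$$
Unless stated otherwise, the constants $c,C$ and those hidden by $\lesssim$ depend only on $\kappa$.

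### 2.1 Preliminaries: Pairwise Selection and the Two-Step Learner (TS-Learner)

Write $\theta_h\triangleq\mathbb E[h(X)f_0(X)]$. For any two candidates $f,f'$,
$$\|f-f_0\|^2-\|f'-f_0\|^2=\mathbb E[f^2-f'^2]-2\theta_{f-f'}.\tag{2}$$
Regression therefore reduces to estimating the correlations $\theta_h$.

**Definition 1 (Pairwise Selection).** Fix $j\ge1$. Take two independent input samples $\mathcal D_1,\mathcal D_2$, each of size $k\ge j/5$, and let $P_k$ denote the average over $\mathcal D_2$.

1. Let $\mathcal F_0\subseteq\mathcal F$ be a smallest cover of $\mathcal F$ at radius $\varepsilon\triangleq2\delta_j(\mathcal F)$ in the empirical $L_2$ norm of $\mathcal D_1$. Set $\ell\triangleq1+\log|\mathcal F_0|$, so that $\ell\le j\varepsilon^2$.
2. Obtain an estimate $\hat\theta_h$ for each $h=f-f'$ with $f,f'\in\mathcal F_0$.
3. Return $\hat f\in\arg\min_{f\in\mathcal F_0}\max_{f'\in\mathcal F_0}T(f,f')$, where $T(f,f')\triangleq P_k[f^2-f'^2]-2\hat\theta_{f-f'}$.

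**Lemma 1 (Property of Pairwise Selection).** Let $\rho\ge\varepsilon$ be deterministic. Suppose that for each $h$ in step 2 and each $u\ge1$, conditionally on $\mathcal D_1$,
$$|\hat\theta_h-\theta_h|\lesssim u^{3/2}(\rho\|h\|+\rho^2)\quad\text{with probability at least }1-6e^{-3u\ell}.\tag{3}$$
Then $(\mathbb E\|\hat f-f_0\|^2)^{1/2}\le\inf_{f\in\mathcal F}\|f-f_0\|+C\rho$.

Given $j$ paired examples with responses in $[-1,1]$, we can take $k=\lfloor j/2\rfloor$ and $\hat\theta_h=P_k[hY]$. Bernstein's inequality gives (3) with $\rho=\varepsilon$. We call this procedure *paired regression*.

**Definition 2 (TS-Learner).** Fit $\hat g\in\mathcal G$ by paired regression on the label sample. Then fit $\hat f_{\rm TS}\in\mathcal F$ by paired regression on $(X_i,\hat g(Z_i))_{i\le n}$.

This is a version of the two-step method of Yamane et al. (2021). Its routine guarantee is our baseline.

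**Proposition 1 (Error Analysis of TS-Learner).** Under (A1)–(A3), if $f_0\in\mathcal F$, then
$$\mathbb E\|\hat f_{\rm TS}-f_0\|^2\lesssim\delta_n^2(\mathcal F)+\delta_m^2(\mathcal G).$$

## 3 MB-Learner

The MB-Learner estimates each $\theta_h=\mathbb E_P[h(X)g_0(Z)]$ by a weighted average of the raw labels. The weights are chosen to suit every $g\in\mathcal G$ and do not depend on the labels. Label noise then has to be controlled only over the student's comparisons.

Split the pair sample into folds $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $k=\lfloor n/3\rfloor\ge n/5$.

**Definition 3 (Balanced Correlation).** Form a *pool* consisting of $Z'_1,\dots,Z'_m$ and, if $\kappa=1$, the $k$ mediators of $\mathcal D_3$. List the pool in uniformly random order as $\tilde Z_1,\dots,\tilde Z_N$. Let $J$ be the set of positions of the labeled points, and let $\tilde Y_j$, $j\in J$, be their labels. With $\ell$ as in Def. 1, put $\lambda\triangleq\sqrt{\ell/m}$ and $\|w\|_N^2\triangleq N^{-1}\sum_jw_j^2$. Define
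$$B_h(w)\triangleq\sup_{g\in\mathcal G}\Big|P_k[h(X)g(Z)]-\frac1N\sum_{j\le N}w_jg(\tilde Z_j)\Big|+\lambda\|w\|_N.$$
Let $\hat w$ be the minimizer of least norm of the convex function $B_h$ over $[-2\kappa,2\kappa]^N$. The *balanced correlation* is
$$\hat\theta_h\triangleq\frac1m\sum_{j\in J}\hat w_j\tilde Y_j.$$

The weights are computed for the whole pool, without reference to which points carry labels. Balance is thus achieved at the pool size $N$, and the labeled points act as a random subsample.

**Definition 4 (MB-Learner).** The estimator $\hat f_{\rm MB}$ is the output of Def. 1 with $j=n\wedge m$, folds $\mathcal D_1,\mathcal D_2$, and the balanced correlations.

To obtain a squared complexity, the error of $\hat\theta_h$ must scale with $\|h\|$ rather than $\|h\|_\infty$. The next lemma provides this. Its proof is Pisier's equal-norm argument for spaces of type 2 (see James, 1978).

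**Lemma 2 (Weighted Rademacher Averages).** For all points $z_1,\dots,z_j$ and reals $a_1,\dots,a_j$,
$$\mathbb E\sup_{g\in\mathcal G}\Big|\frac1j\sum_i\epsilon_ia_ig(z_i)\Big|\le4\,\mathfrak R_j(\mathcal G)\Big(\frac1j\sum_ia_i^2\Big)^{1/2}.$$

**Lemma 3 (Property of Balanced Correlations).** Under (A1)–(A3), the balanced correlations satisfy (3) with $\rho=2\delta_{n\wedge m}(\mathcal F)+\mathfrak R_k(\mathcal G)+\mathfrak R_N(\mathcal G)$.

**Theorem 1 (Error Analysis of MB-Learner).** Under (A1)–(A3), whether or not $f_0\in\mathcal F$,
$$\big(\mathbb E\|\hat f_{\rm MB}-f_0\|^2\big)^{1/2}\le\inf_{f\in\mathcal F}\|f-f_0\|+C\Big\{\delta_{n\wedge m}(\mathcal F)+\mathfrak R_n(\mathcal G)+\mathbb I(\kappa>1)\,\mathfrak R_m(\mathcal G)\Big\}.$$

**Corollary 1 (Quasi-Oracle Rate).** If moreover $f_0\in\mathcal F$ and $\mathfrak R_j(\mathcal G)\le\Gamma/\sqrt j$ for all $j$, then
$$\mathbb E\|\hat f_{\rm MB}-f_0\|^2\lesssim(1+\Gamma^2)\,\delta^2_{n\wedge m}(\mathcal F).$$

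For such teachers, unpaired data give the same rate as $n\wedge m$ paired examples. The condition holds with $\Gamma=1$ for the unit ball of any reproducing kernel Hilbert space with kernel bounded by one, whatever its spectrum. It holds with $\Gamma^2=2\log(2D)$ for the convex hull of $D$ bounded features and their negatives. It also holds whenever $\mathrm{Ent}(\mathcal G,\varepsilon)=O(\varepsilon^{-p})$ with $p<2$.

## 4 Minimax Rates

We first consider classes that satisfy, for some $p,q,A>0$ and all $\varepsilon>0$,
$$\mathrm{Ent}(\mathcal F,\varepsilon)\le A\varepsilon^{-q},\qquad\mathrm{Ent}(\mathcal G,\varepsilon)\le A\varepsilon^{-p}.\tag{4}$$
The least favorable classes are simple. On $\Omega=\{-1,1\}^{\mathbb N}$, let $\mathcal C_s$ consist of the constants in $[-1,1]$ and the functions $\omega\mapsto a\omega_i$ with $i\ge1$ and $|a|\le(\log(ei))^{-1/s}$. At most $\exp(\varepsilon^{-s})$ coordinates allow an amplitude above $\varepsilon$. Discretizing those amplitudes shows that $\mathrm{Ent}(\mathcal C_s,\varepsilon)=O(\varepsilon^{-s})$.

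**Theorem 2 (Minimax Rate under Polynomial Entropy).** Let
$$r_{n,m}\triangleq n^{-2/(2+q)}+m^{-2/(2+(p\wedge q))}+\min\{m^{-2/(2+p)},\,n^{-2/p}\}.$$
All classes satisfying (4) obey
$$\mathfrak M^1_{n,m}\lesssim r_{n,m},\qquad\mathfrak M^\kappa_{n,m}\lesssim r_{n,m}+m^{-2/p}.$$
For $\mathcal F=\mathcal C_q$ and $\mathcal G=\mathcal C_p$, both bounds are tight for all $n,m\ge3$, the second for every $\kappa\ge2$. The constants depend only on $p,q,A,\kappa$.

Thm. 2 leaves open whether familiar classes are easier than the least favorable ones. For $m\le n$, the next theorem shows that they are not. Let $d_{\mathcal H}(\gamma)$ be the supremum of all $d$ such that the restriction of $\mathcal H$ to some $d$ points contains $[-\gamma,\gamma]^d$. Call $\mathcal H$ *symmetric* if $\mathcal H=-\mathcal H$.

**Theorem 3 (Minimax Rate for Each Pair of Convex Classes).** Let $\mathcal F$ and $\mathcal G$ be convex and symmetric, with $d_{\mathcal F}(b)\ge2$ and $d_{\mathcal G}(b)\ge2$ for some $b>0$. Put
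$$\Phi_{n,m}\triangleq\delta_n^2(\mathcal F)+\min\{\delta_m^2(\mathcal F),\delta_m^2(\mathcal G)\}+\mathfrak R_n^2(\mathcal G).$$
For all $3\le m\le n$, with universal constants $c,C$,
$$\frac{c\,b^4}{\log^4(en)}\,\Phi_{n,m}\le\mathfrak M^1_{n,m}\le C\,\Phi_{n,m}.$$

The condition on $b$ excludes only classes that span at most one dimension. In the resulting rate, the labels pay for the simpler of the two classes. The pairs pay for the student at the noisy rate and for the teacher at the noiseless rate.

As an example, take $n=m$, an $\alpha$-Hölder student on $[0,1]^{d_X}$, and a $\beta$-Hölder teacher on $[0,1]^{d_Z}$. Up to logarithms, the minimax risk is
$$n^{-2\alpha/(2\alpha+d_X)}+n^{-2\beta/d_Z}.$$
The bound of Prop. 1 has $n^{-2\beta/(2\beta+d_Z)}$ as its second term.

### 4.1 Comparison between TS-Learner and MB-Learner

**TS-Learner.** At $n=m$, Prop. 1 gives the paired rate $n^{-2/(2+q)}$ only when $p\le q$. In general, training the teacher differently does not help.

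**Proposition 2 (Bias of Pseudo-Labels).** Let $\mathcal G=\mathcal C_p$, and let $P_Z=Q_Z$ be uniform on $\Omega$. Let $\hat g$ be any estimator computed from the label sample with $\|\hat g\|_{L_2(P_Z)}\le\exp(m^{p/(2+p)})$. There is an instance with binary $X$ on which the pseudo-label regression function $f_{\hat g}(x)\triangleq\int\hat g(z)\,P(dz\mid x)$ satisfies
$$\mathbb E\|f_{\hat g}-f_0\|^2\ge c_p\,m^{-2/(2+p)}.$$

**MB-Learner.** On these instances, Thm. 1 gives risk $O(n^{-1}\log^2n+n^{-2/p})$ at $n=m$. More generally, under (4) and at $n=m$, the MB-Learner attains the paired rate whenever $p\le q+2$. By Thm. 2, no method can guarantee this over a larger range.

**Choosing a learner.** Use the TS-Learner if $\delta_m^2(\mathcal G)$ is the smaller of the two bounds, as happens with a simple teacher or abundant labels. Otherwise use the MB-Learner. This rule attains the rates in Thms. 2 and 3.

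## 5 Conclusion and Discussion

**Summary.** Learning through a mediator requires neither an accurate teacher nor a density-ratio model. Balancing reduces the teacher's contribution to a squared Rademacher complexity (Thm. 1). The better of the two learners is minimax optimal (Thms. 2 and 3).

**Limitations & future work.** (i) *Computation.* The MB-Learner solves a convex program for each pair in a cover, so its guarantee is statistical. Efficient versions for structured classes remain to be developed. (ii) *Scope of the lower bounds.* Thm. 3 has a logarithmic gap. For $m>n$, or under shift, we prove tightness only for least favorable classes. (iii) *Modeling.* We assume bounded labels and a correctly specified teacher class.

# Supplement

## A Preliminaries: Standard Inequalities

Below, $\mathbb E_j$ is the average over $j$ i.i.d. observations, and all constants are universal.

**(F1) Bernstein's inequality.** If $|V|\le M$ and $\mathbb EV^2\le\sigma^2$, then $|\mathbb E_jV-\mathbb EV|\le C(\sigma\sqrt{t/j}+Mt/j)$ except with probability $2e^{-t}$. The proof uses only the moment generating function of the sum. The bound therefore holds for any random sum whose moment generating function is no larger.

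**(F2) Talagrand's inequality** (Bousquet, 2002). Suppose each $\varphi$ in a class satisfies $|\varphi|\le M$ and $\mathbb E\varphi^2\le\sigma^2$. Then $S=\sup_\varphi|\mathbb E_j\varphi-\mathbb E\varphi|$ satisfies $S\le C(\mathbb ES+\sigma\sqrt{t/j}+Mt/j)$ except with probability $e^{-t}$.

**(F3) Norm comparison** (Györfi et al., 2002, Thm. 11.2). For a class $\mathcal H$ bounded by $2$,
$$\Pr\{\exists h\in\mathcal H:\ \|h\|>2(\mathbb E_jh^2)^{1/2}+s\}\le3\exp\{\mathrm{Ent}(\mathcal H,cs)-cjs^2\}.$$

**(F4) Dudley's bound** (see Srebro et al., 2010). Let $\mathcal H$ be bounded by $1$ and let $0<\alpha<1$. The Rademacher average of $\mathcal H$ on $j$ given points is at most
$$C\Big\{\alpha+j^{-1/2}\Big(1+\int_\alpha^1\sqrt{\mathrm{Ent}(\mathcal H',\varepsilon)}\,d\varepsilon\Big)\Big\},$$
where $\mathcal H'$ is the restriction of $\mathcal H$ to those points.

**(F5) Entropy and shattering** (Mendelson and Vershynin, 2003, Thm. 1). For a convex symmetric class bounded by $1$ and $0<\varepsilon<1$,
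$$\mathrm{Ent}(\mathcal H,\varepsilon)\le C\,d_{\mathcal H}(c_0\varepsilon)\log(2/\varepsilon),\qquad 0<c_0\le1.$$
The cited theorem is stated for the fat-shattering dimension, which is at most $d_{\mathcal H}$ for these classes. Indeed, if functions $h_\omega$ shatter $d$ points with margin $\gamma$, then $(h_\omega-h_{-\omega})/2\in\mathcal H$ has signs $\omega$ and magnitudes at least $\gamma$ on those points. By separation, the convex hull of these vectors contains $[-\gamma,\gamma]^d$.

**(F6) Assouad's lemma** (Tsybakov, 2009, Thm. 2.12). Let $X$ be uniform on $d$ points, and consider instances indexed by $\omega\in\{-1,1\}^d$ with $f_0(x_i)=a\omega_i$. If the data laws of neighboring indices have Kullback–Leibler divergence at most $1/2$, then the minimax risk is at least $ca^2$.

## B Proofs

### B.1 Proof of Lemma 1

Fix $f\in\mathcal F$ and $u\ge1$. Apply (F3) on $\mathcal D_1$ to the class $\mathcal F-f$, with $s=C\sqrt u\,\varepsilon$ and $C$ large. Since $k\varepsilon^2\ge\{1+\mathrm{Ent}(\mathcal F,\varepsilon)\}/5$, except with probability $3e^{-u}$ we have
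$$a\triangleq\min_{f'\in\mathcal F_0}\|f'-f_0\|\le\|f-f_0\|+C\sqrt u\,\varepsilon.\tag{5}$$

Now condition on $\mathcal D_1$. For $f_1,f_2\in\mathcal F_0$ we have $|f_1^2-f_2^2|\le2|f_1-f_2|$, and also $\ell/k\le5\rho^2$. Combine (2), (3), and (F1) with $t=3u\ell$. A union bound over at most $e^{2\ell}$ pairs shows that, except with probability $8e^{-u}$, all pairs satisfy
$$\big|T(f_1,f_2)-\|f_1-f_0\|^2+\|f_2-f_0\|^2\big|\le r\|f_1-f_2\|+r^2,\qquad r\triangleq Cu^{3/2}\rho.$$

Let $\bar f$ attain the minimum in (5). For any $f'\in\mathcal F_0$, writing $s=\|f'-f_0\|\ge a$,
$$T(\bar f,f')\le(a+s)\{r-(s-a)\}+r^2\le2ar+2r^2.$$
The last step follows by considering $s-a>r$ and $s-a\le r$ separately. Put $v=\|\hat f-f_0\|$. By the definition of $\hat f$,
$$(v+a)(v-a-r)-r^2\le T(\hat f,\bar f)\le\max_{f'}T(\bar f,f')\le2ar+2r^2.$$
This is impossible if $v>a+3r$. Hence $v\le\|f-f_0\|+Cu^{3/2}\rho$ except with probability $11e^{-u}$. Integrating this tail bound, applying Minkowski's inequality, and taking the infimum over $f$ proves the lemma. ∎

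### B.2 Proof of Proposition 1

Lemma 1 gives $\mathbb E\|\hat g-g_0\|^2_{L_2(Q)}\lesssim\delta_m^2(\mathcal G)$. Let $f_{\hat g}(x)=\int\hat g(z)P(dz\mid x)$. By Jensen's inequality and (A3),
$$\|f_{\hat g}-f_0\|^2\le\kappa\|\hat g-g_0\|^2_{L_2(Q)}.$$
Given $\hat g$, the second stage is a paired regression with target $f_{\hat g}$. Since $f_0\in\mathcal F$, Lemma 1 bounds its root mean squared distance from $f_{\hat g}$ by $\|f_0-f_{\hat g}\|+C\delta_n(\mathcal F)$. The triangle inequality completes the proof. ∎

### B.3 Proof of Lemma 2

By homogeneity, assume $\sum_ia_i^2=j$. Let $r_i=\lceil a_i^2\rceil$, so that $\sum_ir_i\le2j$. Let $S_i$ be a sum of $r_i$ fresh independent signs. Since $\mathbb ES_i^2=r_i$ and $\mathbb ES_i^4\le3r_i^2$, Hölder's inequality gives $\mathbb E|S_i|\ge\sqrt{r_i/3}\ge|a_i|/\sqrt3$.

The variable $\epsilon_i|S_i|$ has the same law as $S_i$. The contraction principle and Jensen's inequality therefore yield
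$$\mathbb E\sup_g\Big|\sum_i\epsilon_ia_ig(z_i)\Big|\le\sqrt3\,\mathbb E\sup_g\Big|\sum_i\epsilon_i\,\mathbb E|S_i|\,g(z_i)\Big|\le\sqrt3\,\mathbb E\sup_g\Big|\sum_iS_ig(z_i)\Big|.$$
The last expectation is that of an unweighted Rademacher sum over at most $2j$ points, with $z_i$ repeated $r_i$ times. It is at most $2j\mathfrak R_j(\mathcal G)$, and $2\sqrt3\le4$. ∎

### B.4 Proof of Lemma 3

Condition on $\mathcal D_1$ and fix $h$, so that $|h|\le2$. Put $t=3u\ell$ and $\Delta=\rho\|h\|+\rho^2$. Each of $\ell/k$, $\ell/m$ and $\ell/N$ is at most $5\rho^2$. Let $Q_N$ denote the average over the pool, which is an i.i.d. sample from $Q_Z$.

**Step 1: oracle weights.** Define
$$w^\circ(z)\triangleq\frac{dP_Z}{dQ_Z}(z)\,\mathbb E_P[h(X)\mid Z=z].$$
Then $|w^\circ|\le2\kappa$ and $\mathbb E_Q(w^\circ)^2\le\kappa\|h\|^2$. Moreover, $\mathbb E_Q[w^\circ g]=\mathbb E_P[hg]$ for every $g\in\mathcal G$. Let
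$$E_1=\sup_{g\in\mathcal G}|P_k[hg]-\mathbb E_P[hg]|,\qquad E_2=\sup_{g\in\mathcal G}|Q_N[w^\circ g]-\mathbb E_Q[w^\circ g]|.$$
Symmetrization, Lemma 2 and Jensen's inequality give
$$\mathbb EE_1\le8\|h\|\mathfrak R_k(\mathcal G),\qquad\mathbb EE_2\le8\sqrt\kappa\,\|h\|\mathfrak R_N(\mathcal G).$$
By (F2), $E_1+E_2\lesssim u\Delta$ except with probability $2e^{-t}$. By (F1), $Q_N(w^\circ)^2\lesssim\|h\|^2+u\rho^2$ except with probability $2e^{-t}$. The vector $(w^\circ(\tilde Z_j))_{j\le N}$ is feasible, so on these events
$$B_h(\hat w)\le E_1+E_2+\lambda\{Q_N(w^\circ)^2\}^{1/2}\lesssim u\Delta.\tag{6}$$

**Step 2: label noise and subsampling.** For the analysis, give each unlabeled pool point an independent label drawn from $Q(\cdot\mid z)$. The $N$ labeled points are then i.i.d. from $Q$. Hence the shuffled sequence $(\tilde Z_j,\tilde Y_j)_{j\le N}$ is independent of the shuffle.

Condition also on $\mathcal D_2$ and $(\tilde Z_j)_{j\le N}$, which fixes $\hat w$. The set $J$ is still a uniform $m$-subset. The labels are independent of each other and of $J$, with means $g_0(\tilde Z_j)$. For real $s$, put $\phi_j=\log\mathbb E\exp(s\hat w_j\tilde Y_j)$. A convex function of a sum sampled without replacement has expectation no larger than under sampling with replacement (Hoeffding, 1963, Thm. 4). Thus
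$$\mathbb E\exp\Big(s\sum_{j\in J}\hat w_j\tilde Y_j\Big)=\mathbb E\exp\Big(\sum_{j\in J}\phi_j\Big)\le\Big(\frac1N\sum_{j\le N}e^{\phi_j}\Big)^m.$$
The right side is the moment generating function of a sum of $m$ independent copies of $\hat w_U\tilde Y_U$, where $U$ is uniform on $\{1,\dots,N\}$. This variable is bounded by $2\kappa$, has second moment at most $\|\hat w\|_N^2$, and has mean $\bar\theta=N^{-1}\sum_j\hat w_jg_0(\tilde Z_j)$. By (F1), except with probability $2e^{-t}$,
$$|\hat\theta_h-\bar\theta|\lesssim\sqrt u\,\lambda\|\hat w\|_N+u\rho^2\le\sqrt u\,B_h(\hat w)+u\rho^2.\tag{7}$$

**Step 3: conclusion.** Since $g_0\in\mathcal G$ and $\theta_h=\mathbb E_P[hg_0]$, we have $|\bar\theta-\theta_h|\le B_h(\hat w)+E_1$. With (6) and (7), this gives $|\hat\theta_h-\theta_h|\lesssim u^{3/2}\Delta$ except with probability $6e^{-t}$. ∎

### B.5 Proof of Theorem 1 and Corollary 1

Combine Lemmas 1 and 3. By (1), $\mathfrak R_k\le6\mathfrak R_n$. If $\kappa=1$, then $N\ge k$ and likewise $\mathfrak R_N\le6\mathfrak R_n$. If $\kappa>1$, then $N=m$. This proves the theorem. The corollary follows because $\delta^2_{n\wedge m}(\mathcal F)\ge1/(n\wedge m)$. ∎

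### B.6 Proof of Theorem 2

**Upper bounds.** Under (4), $\delta_j^2(\mathcal F)\lesssim j^{-2/(2+q)}$ and $\delta_j^2(\mathcal G)\lesssim j^{-2/(2+p)}$. By (F4),
$$\mathfrak R_j^2(\mathcal G)\lesssim j^{-2/p}+j^{-1}\log^2(ej)\lesssim j^{-2/p}+j^{-2/(2+q)}.$$
Taking the better of Prop. 1 and Thm. 1 gives
$$\mathfrak M^\kappa_{n,m}\lesssim n^{-2/(2+q)}+\min\Big\{m^{-2/(2+p)},\ m^{-2/(2+q)}+n^{-2/p}+\mathbb I(\kappa>1)m^{-2/p}\Big\}.$$
Both claims follow from $\min(a,b+c+d)\le\min(a,b)+\min(a,c)+d$.

**A testing bound.** Each construction below has a null instance and $K$ alternatives, indexed by $i\le K$. In all of them $X$ is uniform on $\Omega$, and each alternative target is at distance at least $\gamma/2$ from the null target. The likelihood ratios $\Lambda_i$ of the full data satisfy $\mathbb E_0\Lambda_i\Lambda_{i'}=1$ for $i\ne i'$ and $\mathbb E_0\Lambda_i^2\le e^V$.

Take $K=\lceil e^V\rceil$. The uniform mixture of the alternatives has $\chi^2$-divergence at most $1$ from the null, and hence total variation distance at most $1/2$. Testing whether $\hat f$ lies within $\gamma/4$ of the null target shows that the minimax risk is at least $\gamma^2/64$. Since $\log(eK)\le2+V$, the functions $\gamma\omega_i$, $i\le K$, lie in $\mathcal C_s$ whenever
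$$\gamma^{-s}\ge2+V.\tag{8}$$

**Constructions.** Labels take values in $\{-1,1\}$, and densities are relative to uniform measure. The constant $c$ is small and depends on $p,q$. In (a)–(c), $Z$ and $Z'$ are uniform and the null target is $0$. In those cases the cross moments equal $1$ because distinct coordinates are independent and centered.

(a) Let $Y=Z'_1$, so $g_0(z)=z_1$. Under the null, $X$ and $Z$ are independent. Under alternative $i$, they have density $1+\gamma x_iz_1$, so $f_0(x)=\gamma x_i$. We can take $V=n\gamma^2$. Then (8) holds with $s=q$ for $\gamma=cn^{-1/(2+q)}$.

(b) Let $X=Z$. Under the null, $g_0=0$. Under alternative $i$, $(Z',Y)$ has density $1+\gamma yz_i$, so $g_0(z)=\gamma z_i$ and $f_0(x)=\gamma x_i$. We can take $V=m\gamma^2$. Then (8) holds with both $s=p$ and $s=q$ for $\gamma=cm^{-1/(2+(p\wedge q))}$.

(c) Under the null, both samples are uniform. Under alternative $i$, $(X,Z)$ has density $1+x_1z_i$ and $(Z',Y)$ has density $1+\gamma yz_i$. Then $g_0(z)=\gamma z_i$ and $f_0(x)=\gamma x_1\in\mathcal C_q$. We can take $V=n\log2+m\gamma^2$. Then (8) holds with $s=p$ for $\gamma=c\min\{n^{-1/p},m^{-1/(2+p)}\}$.

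These three constructions prove $\mathfrak M^\kappa_{n,m}\ge\mathfrak M^1_{n,m}\gtrsim r_{n,m}$.

(d) Let $\kappa\ge2$, and let $X$ and $Z$ be independent and uniform. Under the null, $(Z',Y)$ has density $1+\gamma y/2$, so $g_0=f_0=\gamma/2$. Under alternative $i$, it has density $(1+z_i/2)(1+\gamma yz_i)$. Then $dP_Z/dQ_Z\le2$, $g_0(z)=\gamma z_i$, and $f_0=0$.

Under the null and given $y$, the single-observation likelihood ratios are independent across $i$ and have mean $1$. Each is at most $6$. So the cross moments equal $1$ and we can take $V=m\log6$. Then (8) holds with $s=p$ for $\gamma=cm^{-1/p}$, which gives $\mathfrak M^\kappa_{n,m}\gtrsim m^{-2/p}$. ∎

### B.7 Proof of Theorem 3

The upper bound follows from the better of Prop. 1 and Thm. 1. For the lower bound, write $\mathfrak M=\mathfrak M^1_{n,m}$. We prove that for all finite $d\ge1$ and $\gamma\in(0,1]$,
$$d\le d_{\mathcal F}(\gamma)\wedge d_{\mathcal G}(\gamma)\ \Longrightarrow\ \mathfrak M\ge c\min\{\gamma^2,d/m\},\tag{9}$$
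$$d\le d_{\mathcal F}(\gamma)\ \Longrightarrow\ \mathfrak M\ge cb^2\min\{\gamma^2,d/n\},\tag{10}$$
$$d\le d_{\mathcal G}(\gamma)\wedge n\ \Longrightarrow\ \mathfrak M\ge\frac{cb^2\gamma^2d}{n\log(en)}.\tag{11}$$
Labels are again signs, so $g_0$ determines their conditional law. For $0\le a\le1/2$, two signs with means $a$ and $-a$ have Kullback–Leibler divergence at most $6a^2$.

**Proof of (9).** Take points $x_1,\dots,x_d$ and $z_1,\dots,z_d$ that witness the two dimensions. Let $(X,Z)$ be uniform on the pairs $(x_i,z_i)$. Set $g_0(z_i)=a\omega_i$ with $a=\frac15\min\{\gamma,\sqrt{d/m}\}$, so that $f_0(x_i)=a\omega_i$. The pair sample does not depend on $\omega$, and neighboring indices have divergence at most $6ma^2/d\le1/2$. Apply (F6).

**Proof of (10).** Fix $g_0\in\mathcal G$ and points $z_\pm$ with $g_0(z_\pm)=\pm b$. Let $X$ be uniform on $d$ points that witness $d_{\mathcal F}(\gamma)\ge d$. Set $P(Z=z_\pm\mid x_i)=(1\pm a\omega_i)/2$ with $a=\frac15\min\{\gamma,\sqrt{d/n}\}$, so that $f_0(x_i)=ba\omega_i$. A labeled observation can be simulated from a pair without knowing $\omega$. Neighboring indices therefore have divergence at most $6(n+m)a^2/d\le1/2$. Apply (F6).

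**Proof of (11).** Inequality (9), with one point and scale $b\gamma$, gives $\mathfrak M\ge cb^2\gamma^2/n$. We may therefore assume that $d$ exceeds a large universal constant. Put
$$D=d-1,\qquad L=\lceil\log_2(50D)\rceil,\qquad a=b\gamma,\qquad\eta=\frac1{64enL}.$$

*Step 1: a prior with vanishing moments.* Let $T_L$ be the Chebyshev polynomial of degree $L$ rescaled to $[1,L^2]$, and let $v_0<\dots<v_L$ be its extremal points there. Let $\pi_0,\dots,\pi_L$ be the Lagrange weights for evaluation at $0$. Then
$$\sum_j\pi_j=1,\qquad\sum_j\pi_jv_j^r=0\quad(1\le r\le L).$$
The signs of the $\pi_j$ alternate, as do the values $T_L(v_j)=\pm1$. Hence
$$\sum_j|\pi_j|=|T_L(0)|=\tfrac12\Big\{\Big(\tfrac{L+1}{L-1}\Big)^L+\Big(\tfrac{L-1}{L+1}\Big)^L\Big\}\le5.$$
Let $(\xi,\tau)$ equal $(v_j,\operatorname{sign}\pi_j)$ with probability proportional to $|\pi_j|/v_j$. Writing $\mu=\mathbb E\xi\ge1$, we obtain
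$$\mathbb E[\tau\xi]\ge\mu/5,\qquad\mathbb E[\tau\xi^r]=0\quad(2\le r\le L+1).\tag{12}$$

*Step 2: the instances.* Let $z_0,\dots,z_D$ witness $d_{\mathcal G}(\gamma)\ge d$, and let $x_+,x_-$ witness $d_{\mathcal F}(b)\ge2$. Independently draw copies $(\xi_i,\tau_i)_{i\le D}$ of $(\xi,\tau)$ and uniform signs $\sigma,s_1,\dots,s_D$. Define an instance as follows.

- The law $P_Z=Q_Z$ is proportional to the measure with mass $1$ at $z_0$ and mass $\eta\xi_i$ at $z_i$.
- $X=x_+$ if $Z=z_i$ for some $i\ge1$ with $s_i=1$. Otherwise $X=x_-$.
- $g_0(z_0)=0$ and $g_0(z_i)=a\sigma s_i\tau_i$.

The instance is admissible because the values of $g_0$ and $f_0$ on these points have magnitude at most $a\le\gamma\wedge b$.

Let $S=\sum_i\xi_i$, $S_+=\sum_{i:s_i=1}\xi_i$ and $S_\tau=\sum_{i:s_i=1}\tau_i\xi_i$. Their means are $D\mu$, $D\mu/2$ and at least $D\mu/10$. Since $\mathbb E\xi^2\le L^2\mu$, each has variance at most $DL^2\mu^2$. For large $D$, Chebyshev's inequality shows that with probability at least $0.97$ all three lie within $D\mu/20$ of their means. On this event,
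$$\sigma f_0(x_+)=\frac{aS_\tau}{S_+}\ge\frac a{20},\qquad P(X=x_+)=\frac{\eta S_+}{1+\eta S}\ge\frac{\min(1,\eta D)}{12}.\tag{13}$$

*Step 3: the data hide $\sigma$.* Replace each sample by a Poisson process whose intensity is $8n$ times the corresponding unnormalized measure. Given $\sigma$, the observations at different points $z_i$ are independent. Those at $z_0$ do not depend on $\sigma$.

Consider a point $z_i$ with $i\ge1$, and drop the index. Its total count $W$ over the two samples is Poisson with mean $\nu\xi$, where $\nu=16n\eta=1/(4eL)$. Each observation is equally likely to be a pair, which reveals $s$, or a label with mean $as\sigma\tau$. After averaging over $s$, the law of these marks given $(W,\xi,\tau,\sigma)$ depends only on $W$ and $\sigma\tau$. Call it $M_{W,\sigma\tau}$. Because $s$ is uniform, $M_{w,+}=M_{w,-}$ for $w\le1$.

On the event $W=w$, the laws under $\sigma=1$ and $\sigma=-1$ differ by
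$$\mathbb E[\tau\,\mathbb I(W=w)]\,(M_{w,+}-M_{w,-}).$$
Their total variation distance is therefore at most
$$\sum_{w\ge2}\Big|\mathbb E\Big[\tau e^{-\nu\xi}\frac{(\nu\xi)^w}{w!}\Big]\Big|
\le\sum_{w\ge2}\sum_{l\ge0}\frac{\nu^{w+l}\,|\mathbb E[\tau\xi^{w+l}]|}{w!\,l!}
\le\sum_{r\ge L+2}\frac{(2\nu L^2)^r}{r!}\le2^{-L-1}.$$
The second inequality uses (12) and $\xi\le L^2$. The third uses $2\nu L^2=L/(2e)$ and $r!\ge(r/e)^r$. Summing over the $D$ points, the two Poisson experiments are within total variation distance $0.01$.

*Step 4: return to fixed sample sizes.* Each process has total intensity at least $8n$. It has fewer than $n$ points with probability at most $e^{-8n}(8e)^n<0.01$. Given the instance and the count, its points in random order are i.i.d. from the normalized law. Since $m\le n$, both original samples can be extracted except with probability $0.02$.

By Step 3, every estimator based on the original samples satisfies $\Pr\{\sigma\hat f(x_+)\le0\}\ge0.47$. With probability at least $0.44$, this event and (13) hold together. The Bayes risk is thus at least $ca^2\min(1,\eta D)$. As $d\le n$, we have $L\le C\log(en)$, and (11) follows.

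**From shattering to $\Phi_{n,m}$.** Let $\mathcal H\in\{\mathcal F,\mathcal G\}$ and $\delta=\delta_j(\mathcal H)$. Since $0\in\mathcal H$, we have $j^{-1/2}\le\delta\le1$. By definition, $1+\mathrm{Ent}(\mathcal H,\delta/2)>j\delta^2/4$. Combining this with (F5) and $d_{\mathcal H}(b)\ge1$ gives
$$d_{\mathcal H}(c_0b\delta/2)\ge\frac{c\,j\delta^2}{\log(ej)}.$$
Since $d_{\mathcal H}$ is nonincreasing, (9) and (10) now imply
$$\mathfrak M\ge\frac{cb^4}{\log(en)}\Big[\delta_n^2(\mathcal F)+\min\{\delta_m^2(\mathcal F),\delta_m^2(\mathcal G)\}\Big].\tag{14}$$

Next, let $\Psi^2=\sup_{0<\gamma\le1}\gamma^2\{d_{\mathcal G}(\gamma)\wedge n\}/n$. By (11), $\mathfrak M\ge cb^2\Psi^2/\log(en)$. By (F5), the restriction of $\mathcal G$ to any $n$ points has entropy at most
$$C\{d_{\mathcal G}(c_0\varepsilon)\wedge n\}\log(2/\varepsilon)\le Cn\Psi^2\varepsilon^{-2}\log(2/\varepsilon).$$
Applying (F4) with $\alpha=1/n$ gives
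$$\mathfrak R_n^2(\mathcal G)\lesssim n^{-1}+\Psi^2\log^3(en)\le\delta_n^2(\mathcal F)+\Psi^2\log^3(en).$$
Together with (14), this proves the lower bound. ∎

### B.8 Proof of Proposition 2

Put $s=m^{p/(2+p)}$, $\gamma=cm^{-1/(2+p)}$ and $K=\lceil16\gamma^{-2}e^{2s+m\gamma^2}\rceil$. We have $\gamma^{-p}=c^{-p}s$ and $m\gamma^2=c^2s$. Hence $\log(eK)\le\gamma^{-p}$ once $c$ is small in terms of $p$.

For $i\le K$, instance $i$ has $X=Z_i$ and sign-valued labels with $g_0(z)=\gamma z_i\in\mathcal C_p$. Its target is $f_0(x)=\gamma x$. Let $\hat a_i=\int\hat g(z)z_i\,P_Z(dz)$. Then $f_{\hat g}(x)=\int\hat g\,dP_Z+\hat a_ix$, so
$$\|f_{\hat g}-f_0\|^2\ge(\hat a_i-\gamma)^2.$$

Let $A_i=\{|\hat a_i|\ge\gamma/2\}$. By Bessel's inequality, at most $4e^{2s}/\gamma^2$ of these events occur together. Let $\Pr_0$ be the law of the label sample when $g_0=0$. The likelihood ratio of instance $i$ has second moment at most $e^{m\gamma^2}$ under $\Pr_0$. By the Cauchy–Schwarz inequality,
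$$\frac1K\sum_i\Pr\nolimits_i(A_i)\le\Big\{\frac{e^{m\gamma^2}}K\sum_i\Pr\nolimits_0(A_i)\Big\}^{1/2}\le\Big\{\frac{4e^{2s+m\gamma^2}}{\gamma^2K}\Big\}^{1/2}\le\frac12.$$
Some instance therefore has $\Pr_i(A_i)\le1/2$. On that instance, $\mathbb E\|f_{\hat g}-f_0\|^2\ge\gamma^2/8$. ∎
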